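# Eliminating Wasserstein Ambiguity from Chance Constraints with a Product Reference Distribution

Claude

*Autonomous unpublished manuscript*

We consider joint distributionally robust chance constraints with a fixed number of linear inequalities. The ambiguity set is a 1-Wasserstein ball in the $l_1$ norm, centered at the product of the items' empirical marginals. Each item is supported on a finite list or a polytope, which covers both uncertainty types of Ji and Lejeune: uncertain probabilities and continuum of realizations. Fix $\delta>0$. For decisions in explicit finite sets, we prove that the worst-case violation probability is within $\delta$ of the minimum of polynomially many ambiguity-free risks of constant dimension. This yields a polynomial-size mixed-integer linear formulation, accurate to $\delta$ in the risk level, whose only integer variables encode the decisions. It also yields a polynomial-time approximation scheme for the distributionally robust multidimensional knapsack problem with binary, bounded integer or bounded continuous decisions. The scheme keeps the capacities and the radius exact, and exceeds the risk level by at most $\delta$. If a fixed risk level must be met exactly, we obtain the ratio $1/2-\delta$ for binary decisions and radii that are small relative to the capacities. Under uncertain probabilities, unless P = NP, the constant $1/2$ is optimal, and no constant ratio is possible for unrestricted radii.

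*Key words*: Distributionally Robust Optimization, Chance-Constrained Programming, Wasserstein Metric, Approximation Schemes

---

## 1. Introduction

### 1.1. Problem Setting

Ji and Lejeune (2021) propose mixed-integer formulations of Wasserstein chance constraints and test them on a multidimensional knapsack problem. Their solution times grow quickly with the numbers of items and samples. We ask when such problems can be solved almost optimally in polynomial time.

Item $m\in\mathcal M=\{1,\dots,M\}$ has a random vector $\xi_m\in\mathbb R^T$ and a decision $x_m\in\mathcal X_m$. The constraint of interest is

$$f(x):=\sup_{\mathbb P\in\mathcal D}\ \mathbb P\Big\{\sum_{m\in\mathcal M}x_m\xi_m\not\le b\Big\}\le\epsilon . \tag{1}$$

Here $\epsilon\in(0,1)$. The set $\mathcal D$ consists of the distributions on $\Omega=\prod_m\Omega_m$ within 1-Wasserstein distance $\theta\ge0$ of $\mathbb P_0$, with ground norm $l_1$. All data are rational, and we assume the following throughout.

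- The number $T$ of inequalities is fixed.
- The reference distribution is a product $\mathbb P_0=\bigotimes_m\mathbb P_{0m}$. Each $\mathbb P_{0m}$ is given by a finite list of atoms in $\Omega_m$ and their probabilities.
- Each $\Omega_m$ is a finite list of points or a polytope given by inequalities.

The two *uncertainty types* of Ji and Lejeune (2021), who follow Pflug and Pohl (2018), are special cases:

1. *Uncertain probabilities*: $\Omega_m$ is the set of atoms of $\mathbb P_{0m}$.
2. *Continuum of realizations*: $\Omega_m$ is a polytope.

Our center differs from theirs, which is the joint empirical distribution. The product of the empirical marginals is natural when items are observed separately or are nearly independent. The ball still contains dependent distributions, and the $T$ coordinates of one item may be arbitrarily dependent under $\mathbb P_0$. Some restriction on the center is unavoidable (Remark 1).

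The distributionally robust multidimensional knapsack problem is

$$\textbf{DRMKP:}\qquad \mathrm{OPT}=\sup\{g^\top x:\ f(x)\le\epsilon,\ x_m\in\mathcal X_m\ \ \forall m\in\mathcal M\}. \tag{2}$$

In this problem $g\ge0$, $b>0$, $\Omega_m\subset\mathbb R^T_+$, and each $\mathcal X_m$ is $\{0,1,\dots,U_m\}$ or $[0,U_m]$.

### 1.2. Literature Review

Xie (2021) and Chen et al. (2024) derive exact mixed-integer conic formulations for several classes of Wasserstein chance constraints with unrestricted support, and Ho-Nguyen et al. (2023) strengthen them. Ji and Lejeune (2021) treat uncertain probabilities and bounded supports. For a continuum of realizations with random technology vector and continuous decisions, they offer outer approximations. The mixed-integer formulations in this line of work use binary variables indexed by the atoms. With $N$ samples per item, our center has up to $N^M$ atoms.

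Polynomial-time results rely on other structure. Xie and Ahmed (2020) give a bicriteria approximation for covering problems. Shen and Jiang (2021) prove convexity for certain Gaussian and log-concave centers. Chaouach et al. (2023) study ambiguity sets built from product centers and their statistical advantages. We know of no published approximation scheme for (2) with a positive radius, for either uncertainty type.

For $\theta=0$, $T=1$ and binary decisions, (2) is the stochastic knapsack problem of Kleinberg et al. (2000). Bhalgat et al. (2011) and Li and Yuan (2013) give schemes that enlarge both the capacity and the risk level. De (2018) keeps the capacity for Bernoulli, common-support and hypercontractive weights. De et al. (2025) keep it for arbitrary weights, at risk level $4\sqrt\epsilon+\delta$.

These methods approximate the distribution of the total load. With a positive radius and a restricted support, that distribution no longer determines the risk. Two realizations with the same load can be at very different distances from the unsafe set, and each distance is the value of a multiple-choice knapsack problem.

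### 1.3. Contributions, Structure, and Notations

Our central result removes this inner optimization problem. Theorem 1 (Section 3) shows that, for decisions in explicit finite sets, $f$ is uniformly within $\delta$ of a minimum of polynomially many ambiguity-free risks of constant dimension. The proof uses Lagrange multipliers for the many short moves of the adversary. It uses thresholds and color coding (Alon et al. 1995) for the few long moves.

Section 4 linearizes ambiguity-free risks. It is an algorithmic form of the classical approximation of sums by accompanying laws (Kolmogorov 1956, Zaitsev 1989, Götze et al. 2019), in the spirit of Li and Yuan (2013) and De (2018).

Section 5 derives the formulation (Theorem 2) and the approximation scheme (Theorem 3). Section 6 treats binary problems in which a fixed risk level must be met exactly (Theorems 4 and 5), and Section 7 concludes. The degrees of our polynomials depend on $T$ and $\delta$ and are very large, so we make no claim of practical efficiency.

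**Notation.** We write $a(S)=\sum_{m\in S}a_m$, and $\circ$ is the coordinatewise product. Vector inequalities are coordinatewise. The accuracy $\delta\in(0,1)$ is rational. A *constant* may depend on the fixed parameters but not on the instance. For a finite signed measure $\nu$ on $\mathbb R^D$, let $\|\nu\|_{\rm K}=\sup_y|\nu(\{z:z\le y\})|$. Convolution with a probability measure does not increase this norm. Two random vectors are *$\delta$-close* if their laws differ by at most $\delta$ in this norm.

## 2. Preliminaries on the Wasserstein Ambiguity Set

Suppose that each $\mathcal X_m$ is an explicit finite set. Replace item $m$ by one independent copy for each $v\in\mathcal X_m$, and let that copy contribute $v$ times its random vector. After relabeling, each item has a multiplier $v_m$ and a decision is a set $S\subseteq\mathcal M$. We call this the *binary form*. Define

$$f(S)=\sup_{\mathbb P\in\mathcal D}\mathbb P\Big\{\sum_{m\in S}v_m\xi_m\not\le b\Big\},\qquad d_S(\xi)=\inf\Big\{\|\xi'-\xi\|_1:\ \xi'\in\Omega,\ \sum_{m\in S}v_m\xi'_m\not\le b\Big\},$$

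with $\inf\emptyset=\infty$. From now on, $\xi$ has law $\mathbb P_0$. The next lemma is a known form of Wasserstein duality (Blanchet and Murthy 2019, Gao and Kleywegt 2023).

**LEMMA 1.** *(Dual Form) For $\theta>0$,*

$$f(S)=\inf_{\lambda>0}\ \big\{\lambda\theta+\mathbb E(1-\lambda d_S)^+\big\}. \tag{3}$$

*If $d_S$ is finite, the expression in braces attains this value at some $\lambda\in[0,1/\theta]$.*

*Proof.* If no point of $\Omega$ is unsafe, both sides vanish. Otherwise $d_S$ is finite. Given $\mathbb P\in\mathcal D$ and an optimal coupling, let $w(\xi)$ be the conditional probability that $\xi$ is sent to an unsafe point. Then $\mathbb E[wd_S]\le\theta$.

Conversely, let $0\le w\le1$ satisfy this inequality, and let $\zeta\in(0,1)$. Move a fraction $(1-\zeta)w(\xi)$ of each atom to an unsafe point at distance at most $d_S(\xi)+\zeta\theta$. This costs at most $\theta$. Hence $f(S)=\max\{\mathbb Ew:0\le w\le1,\ \mathbb E[wd_S]\le\theta\}$, and linear programming duality gives (3). The expression in braces equals 1 at $\lambda=0$ and exceeds 1 for $\lambda>1/\theta$. □

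Unselected items do not affect $d_S$. Thus $f(S)=f(x)$ when $S$ consists of the copies that encode $x$, and copies with $v=0$ may be omitted.

## 3. Elimination of the Ambiguity Set

**DEFINITION 1.** (Surrogate) A surrogate of dimension $D$ consists of a number $\alpha\ge0$, independent random vectors $Y_1,\dots,Y_M\in\mathbb Q^D$ with explicit finite supports, and thresholds $y^1,\dots,y^I\in(\mathbb Q\cup\{\infty\})^D$. Its risk is

$$F(S)=\alpha+\frac1I\sum_{i=1}^I\mathbb P\{Y(S)\not\le y^i\}.$$

**THEOREM 1.** *(Elimination of Ambiguity) Fix $T$ and $\delta$. Given an instance in binary form, one can compute in polynomial time a list $\mathcal L$ of surrogates, with $D$ and $I$ bounded by constants, such that*

$$f(S)\le\min_{F\in\mathcal L}F(S)\le f(S)+\delta\qquad\forall S\subseteq\mathcal M .$$

*If $v_m\Omega_m\subset\mathbb R^T_+$ for all $m$, then all vectors $Y_m$ are nonnegative.*

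For $\theta=0$, take $\alpha=0$, $I=1$, $Y_m=v_m\xi_m$ and $y^1=b$. In the rest of this section $\theta>0$, $I=\lceil12/\delta\rceil$ and $\gamma=1/I$.

### 3.1. Patterns of Moves

Fix a row $t$ and a transport budget $r>0$, and suppress both in the notation. Define the random nondecreasing functions

$$G_m(\omega)=\max\{v_m\zeta_t:\ \zeta\in\Omega_m,\ \|\zeta-\xi_m\|_1\le\omega r\},$$

$$Z_S(u)=\max\Big\{\sum_{m\in S}G_m(\omega_m):\ \omega\ge0,\ \sum_{m\in S}\omega_m\le u\Big\}.$$

The function $G_m$ depends only on $\xi_m$ and is computed by enumeration or linear programming. The value $Z_S(u)$ is the largest load of row $t$ reachable at cost $ur$. Therefore

$$d_S<r\ \Rightarrow\ Z_S(1)>b_t\text{ for some }t,\qquad Z_S(u)>b_t\text{ for some }t\ \Rightarrow\ d_S\le ur. \tag{4}$$

Let $\beta_0=\gamma^5/(16T)$. A *scale* is a number $2^{-j}\beta_0$ with $j\in\{0,\dots,4I-1\}$. A *pattern* $\pi=(\beta;k_1,\dots,k_n;s)$ consists of a scale $\beta$, positive multiples $k_l$ of $\beta$, and a nonnegative multiple $s$ of $\gamma$, subject to

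$$n\beta\le\gamma,\qquad s+\sum_{l=1}^nk_l\le1+3\gamma .$$

It describes $n$ long moves of costs $k_l$, together with short moves of total cost $s$. The indices $l$ are the *slots* of $\pi$. The total number $n_1$ of slots of all patterns is a constant.

We attach a multiplier $\mu\ge0$ to each pair $(\beta,s)$ and a threshold $\rho_l\ge0$ to each slot. With $h=\gamma/M$, define for each pattern

$$\varphi_m=\max\{G_m(\omega)-\mu\omega:\ \omega\in h\mathbb Z\cap[0,\beta]\},\qquad \Delta_{ml}=G_m(k_l)-\varphi_m,\qquad e_{ml}=(\Delta_{ml}-\rho_l)^+ .$$

Let $E_\pi(S)$ be the maximum weight of a matching between $S$ and the slots of $\pi$, with weights $e_{ml}$. Set

$$W_\pi(S)=\mu s+\sum_l\rho_l+\varphi(S)+E_\pi(S).$$

**LEMMA 2.** *(Upper Bound) For all multipliers and thresholds, all $S$ and all atoms $\xi$, we have $Z_S(1)\le\max_\pi W_\pi(S)$.*

*Proof.* Round the costs attaining $Z_S(1)$ up to multiples of $h$. The rounded costs $\omega_m$ sum to at most $1+\gamma$. The scales are dyadic, so

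$$\sum_\beta\beta\,|\{m:\omega_m>\beta\}|\le2\sum_m\omega_m\le4 .$$

There are $4/\gamma$ scales. Hence for some $\beta$, the number $n$ of costs above $\beta$ satisfies $n\beta\le\gamma$. Round these costs up to multiples $k_l$ of $\beta$, and round the sum of the other costs up to a multiple $s$ of $\gamma$. The result is a pattern $\pi$.

An item with $\omega_m\le\beta$ contributes at most $\varphi_m+\mu\omega_m$. The item in slot $l$ contributes at most $G_m(k_l)\le\varphi_m+\rho_l+e_{ml}$. These bounds sum to at most $W_\pi(S)$. □

### 3.2. Calibration

The *candidates* for $\mu$ are 0 and the breakpoints of the functions $\mu\mapsto\varphi_m$, over all items and their atoms. Given $\mu$, the candidates for $\rho_l$ are 0 and the positive values taken by the variables $\Delta_{ml}$. There are polynomially many candidates, and they do not depend on $S$. Let $\Gamma=4Tn_1/\gamma$.

**LEMMA 3.** *(Calibration) For every $S$, there are candidate multipliers and thresholds such that $\sum_{m\in S}\mathbb P\{e_{ml}>0\}\le\Gamma$ for every slot, and*

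$$\mathbb P\Big\{\max_\pi W_\pi(S)>Z_S(1+6\gamma)\Big\}\le2\gamma/T .$$

*Proof.* **Step 1. Multipliers.** For each $(\beta,s)$, let $\mu$ minimize the convex piecewise linear function

$$\mu\mapsto\mu(s+2\gamma)+\sum_{m\in S}\mathbb E\varphi_m\qquad(\mu\ge0).$$

Its slope is eventually positive, so some candidate is a minimizer. Let $\omega_m^-$ and $\omega_m^+$ be the smallest and largest maximizers in the definition of $\varphi_m$. The one-sided derivatives give $\sum_S\mathbb E\omega_m^-\le s+2\gamma$. If $\mu>0$, they also give $\sum_S\mathbb E\omega_m^+\ge s+2\gamma$.

Randomizing between the two, independently for each item, we obtain independent maximizers $\omega_m\in[0,\beta]$ with $\mathbb E\,\omega(S)\le s+2\gamma$, and with equality if $\mu>0$. The variance of $\omega(S)$ is at most $\beta(s+2\gamma)\le2\beta_0$. By Chebyshev's inequality,

$$\omega(S)\le s+3\gamma,\qquad\text{and}\quad\omega(S)\ge s+\gamma\ \text{ if }\mu>0, \tag{5}$$

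except with probability $2\beta_0/\gamma^2$. There are at most $8/\gamma^2$ pairs $(\beta,s)$. So (5) holds for all of them except with probability $\gamma/T$.

**Step 2. Thresholds.** Let $\rho_l$ be the smallest $\rho\ge0$ with $\sum_{m\in S}\mathbb P\{\Delta_{ml}>\rho\}\le\Gamma$. It is a candidate, and the first assertion of the lemma holds.

If $\rho_l>0$, the number of items $m\in S$ with $\Delta_{ml}\ge\rho_l$ has mean above $\Gamma\ge2n$ and variance at most its mean. It is thus at least $n$, except with probability $4/\Gamma$. This holds for all slots with positive threshold, except with probability $\gamma/T$.

**Step 3. A feasible move.** Suppose that no exceptional event occurs, and fix $\pi$. Take a matching attaining $E_\pi(S)$ that uses only positive weights. Assign to each unmatched slot with $\rho_l>0$ an unused item with $\Delta_{ml}\ge\rho_l$, which Step 2 allows. Let $J$ be the set of items now assigned to slots.

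Spend $k_l$ on the item in slot $l$, and $\omega_m$ on each item of $S\setminus J$. The cost is at most $\sum_lk_l+s+3\gamma\le1+6\gamma$. The items in $J$ contribute at least $\varphi(J)+\sum_l\rho_l+E_\pi(S)$. The others contribute $\varphi(S\setminus J)+\mu\,\omega(S\setminus J)$. If $\mu>0$, then (5) gives $\omega(S\setminus J)\ge s+\gamma-n\beta\ge s$. Hence $Z_S(1+6\gamma)\ge W_\pi(S)$. □

### 3.3. Construction of the Surrogates

It remains to express the matching term through sums of independent variables.

*Proof of Theorem 1.* Choose $\lambda\in\{\gamma/\theta,2\gamma/\theta,\dots,1/\theta\}$, and set $r_i=i\gamma/\lambda$ for $i=1,\dots,I$. For each row $t$ and each budget $r_i$, choose candidate multipliers and thresholds. The number of parameters is constant, so there are polynomially many choices. Each choice defines one surrogate, as follows.

Call item $m$ *marked* if $e_{ml}>0$ for some row, budget, pattern and slot. Let $q_m$ be the probability of this event. Put $Q=ITn_1\Gamma$ and $C=\lceil Q^2/\gamma\rceil$. Give each item an independent uniform color $\chi_m\in\{1,\dots,C\}$.

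The vector $Y_m$ has one coordinate for each tuple $(i,t,\pi,\sigma)$, where $\sigma$ is an injection from the slots of $\pi$ to the colors. This coordinate equals

$$\varphi_m+\sum_le_{ml}\,\mathbb 1_{\{\chi_m=\sigma(l)\}} .$$

Its threshold is $b_t-\mu s-\sum_l\rho_l$ in $y^i$, and $\infty$ in the other threshold vectors. One further coordinate equals $q_m$ and has threshold $Q$ in every $y^i$. Finally, let $\alpha=\lambda\theta+\gamma$.

The dimension is constant. Each $Y_m$ is a function of $(\xi_m,\chi_m)$, so the vectors are independent and have supports of polynomial size. The claim on signs follows from $\varphi_m\ge G_m(0)=v_m\xi_{mt}$.

Suppose that $q(S)\le Q$. The marked items of $S$ then have distinct colors, except with probability $Q^2/(2C)\le\gamma$. When their colors are distinct,

$$\max_\sigma\sum_{m\in S}\sum_le_{ml}\mathbb 1_{\{\chi_m=\sigma(l)\}}=E_\pi(S).$$

Indeed, the positive terms for a given $\sigma$ form a matching, and every matching with positive weights is contained in one of these. Consequently,

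$$\Big|\,\mathbb P\{Y(S)\not\le y^i\}-\mathbb P\{W_\pi(S)>b_t\text{ at budget }r_i\text{ for some }t,\pi\}\Big|\le\gamma. \tag{6}$$

**Validity.** If $q(S)>Q$, then $F(S)\ge1\ge f(S)$. Otherwise, use the inequality $(1-\lambda d_S)^+\le\gamma\sum_i\mathbb 1_{\{d_S<r_i\}}$. Together with (3), (4), Lemma 2 and (6), it gives

$$f(S)\le\lambda\theta+\gamma\sum_i\mathbb P\{d_S<r_i\}\le F(S).$$

**Accuracy.** Fix $S$. By Lemma 1, some $\lambda$ in our grid satisfies $\lambda\theta+\mathbb E(1-\lambda d_S)^+\le f(S)+\gamma$. Choose the other parameters by Lemma 3. Then $q(S)\le Q$, and (4) and (6) give

$$\mathbb P\{Y(S)\not\le y^i\}\le\mathbb P\{d_S\le(1+6\gamma)r_i\}+3\gamma .$$

The event on the right implies $i\gamma\ge\lambda d_S-6\gamma$. Hence

$$\gamma\sum_i\mathbb 1_{\{d_S\le(1+6\gamma)r_i\}}\le(1-\lambda d_S)^++7\gamma .$$

Adding the errors gives $F(S)\le f(S)+12\gamma\le f(S)+\delta$. □

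## 4. Linearization of the Surrogates

We now show that constantly many linear statistics of $S$ determine the law of $Y(S)$, up to a translation and a small error. We use the following inequality of Esseen (1968); see also Petrov (1995, Chapter 2). Let $X_m$ be independent real variables with independent copies $X'_m$, and let $\tau>0$ and $w\ge1$. Then, for an absolute constant $A$,

$$\sup_y\mathbb P\Big\{y\le\sum_mX_m\le y+w\tau\Big\}\le Aw\Big(\sum_m\mathbb E\min\{(X_m-X_m')^2/\tau^2,1\}\Big)^{-1/2}. \tag{7}$$

**DEFINITION 2.** (Cell) Let $K\in\mathbb N$ and $\kappa>0$. A cell consists of:

- disjoint sets $H,L\subseteq\mathcal M$ and a target $\bar a\in\mathbb Q^K$;
- for each $m\in L$, a center $c_m$ in the convex hull of the support of $Y_m$;
- for each $m\in L$, a feature vector $a_m\in\mathbb Q^K$ with $\|a_m\|_\infty\le\kappa/(2K+2D)$.

A set $S$ is *in* the cell if $H\subseteq S\subseteq H\cup L$ and $\|a(S\cap L)-\bar a\|_\infty\le\kappa$. It is *near* the cell if the same holds with $2\kappa$ in place of $\kappa$. We write $X_S=Y(S)-c(S\cap L)$.

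**PROPOSITION 1.** *(Linearization) Fix $D$ and $\delta$. There are constants $K,\kappa$ for which the following holds. Given independent $Y_1,\dots,Y_M\in\mathbb Q^D$ with explicit finite supports, one can compute in polynomial time a list of cells such that:*

*(i) every $S\subseteq\mathcal M$ is in some cell;*

*(ii) if $S$ and $S'$ are near the same cell, then $X_S$ and $X_{S'}$ are $\delta$-close.*

*Proof.* We use rational constants $\Lambda\ge8$, $\kappa\le1/3$ and $\eta\le1/(2\Lambda)$, chosen in this order in Step 4.

**Step 1. Scales and features.** Let $\bar Y_{mj}$ be a median of the coordinate $Y_{mj}$ that lies in its support. For $\tau\in\mathbb Q^D_+$, set

$$u_{mj}=\mathbb E\min\{(Y_{mj}-\bar Y_{mj})^2/\tau_j^2,\,1\}\ \text{ if }\tau_j>0,\qquad u_{mj}=\mathbb P\{Y_{mj}\ne\bar Y_{mj}\}\ \text{ if }\tau_j=0 .$$

Let $L=\{m:\sum_ju_{mj}\le\eta\}$. An item $m\in L$ *jumps* if $|Y_{mj}-\bar Y_{mj}|>\tau_j$ for some $j$. This has probability $p_m\le\sum_ju_{mj}\le\eta$.

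Let $c_m$ be the conditional mean of $Y_m$ given no jump. Let $\nu_m$ be the law of $Y_m-c_m$ restricted to the jump event, so that it has mass $p_m$. Then, in distribution,

$$Y_m-c_m=(1-B_m)\,\tau\circ R_m+B_mV_m . \tag{8}$$

Here $B_m,R_m,V_m$ are independent, $B_m$ is Bernoulli with mean $p_m$, and $V_m$ has law $\nu_m/p_m$ when $p_m>0$. Moreover,

$$\mathbb ER_m=0,\qquad|R_{mj}|\le2,\qquad\operatorname{Var}R_{mj}\le u_{mj}/(1-p_m)\le2u_{mj},$$

where $R_{mj}=0$ if $\tau_j=0$.

In each coordinate, choose at most $D\Lambda/\kappa$ grid points among the coordinates of the atoms of the measures $\nu_m$. A *cut* is $\emptyset$, $\mathbb R$, or an open or closed left half-line ending at a grid point. A *gap* is a component of the complement of the grid.

The features of $m\in L$ are the numbers $u_{mj}$, the entries of $\operatorname{Cov}R_m$, and the $\nu_m$-masses of all products of cuts. Each is at most $2\eta$ in absolute value. Their number is bounded by a constant $K$ that does not depend on $\eta$, and we pad with zeros.

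**Step 2. The list.** For a set $S$, take $\tau_j=0$ if $\sum_{m\in S}\mathbb P\{Y_{mj}\ne\bar Y_{mj}\}\le\Lambda$. Otherwise, take the smallest $\tau_j\in2^{\mathbb Z}$ with $\sum_{m\in S}u_{mj}\le\Lambda$. Halving $\tau_j$ multiplies $u_{mj}$ by at most 4, so this sum exceeds $\Lambda/4$. Such a $\tau_j$ lies between the smallest nonzero deviation from a median and $2\sqrt M$ times the largest one. It therefore has polynomially many possible values.

Let $H=S\setminus L$, so that $|H|\le D\Lambda/\eta$. The measure $\nu_S=\sum_{m\in S\cap L}\nu_m$ has mass at most $D\Lambda$. Its marginal quantiles provide grids for which every gap has marginal mass at most $\kappa$. With these choices,

$$\sum_{m\in S\cap L}u_{mj}\le\Lambda,\qquad\sum_{m\in H}u_{mj}+\sum_{m\in S\cap L}u_{mj}\ge\Lambda/4\ \text{ if }\tau_j>0,\qquad\text{all gap masses are}\le\kappa. \tag{9}$$

A gap mass is a difference of two entries of $a(S\cap L)$. So, given $\tau$, $H$ and the grids, (9) is a system of linear inequalities in $a(S\cap L)$. Also $\|a(S\cap L)\|_\infty\le2D\Lambda$.

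We enumerate all such $\tau$, all $H\subseteq\mathcal M\setminus L$ of size at most $D\Lambda/\eta$, all grids, and all targets $\bar a\in\kappa\mathbb Z^K$ with $\|\bar a\|_\infty\le2D\Lambda+1$. We keep a cell if $\bar a$ is within $\kappa$ of a solution of (9) in the $l_\infty$ norm. This takes polynomial time and proves (i).

**Step 3. Jumps.** Let $S,S'$ be near one cell. Their feature sums differ by at most $4\kappa$, and each is within $3\kappa$ of a solution of (9). For both sets, the three bounds in (9) thus hold with $2\Lambda$, $\Lambda/8$ and $7\kappa$, respectively.

Every orthant $\{z\le y\}$ lies between two products of cuts that differ by at most one gap in each coordinate. Hence $\|\nu_S-\nu_{S'}\|_{\rm K}\le11D\kappa$.

Let $\Pi(\nu)$ be the compound Poisson law with intensity measure $\nu$, and let $|\nu|$ be the total mass of $\nu$. Differentiating along the segment from $\nu'$ to $\nu$ gives

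$$\Pi(\nu)-\Pi(\nu')=\int_0^1\big(\nu-\nu'-(|\nu|-|\nu'|)\,\mathrm{Dirac}_0\big)*\Pi\big(s\nu+(1-s)\nu'\big)\,ds .$$

It follows that $\|\Pi(\nu_S)-\Pi(\nu_{S'})\|_{\rm K}\le22D\kappa$.

**Step 4. Comparison.** Below, $O(\cdot)$ hides factors depending only on $D$, and sums run over $S\cap L$. Let $w=\Lambda^{3/8}$. Let $\Theta$ have independent coordinates with a fixed smooth density supported in $[0,1]$. For fixed $y$, define

$$\psi(z)=\mathbb P\{z\le y+w\,\tau\circ\Theta\}.$$

This function is a mixture of indicators of orthants. For $k\le3$, the derivatives of order $k$ of $n\mapsto\psi(z+\tau\circ n)$ are $O(w^{-k})$, uniformly in $z$.

The weak symmetrization inequality shows that the term of $Y_{mj}$ in (7), with $\tau=\tau_j>0$, is at least $u_{mj}/2$. Applying (7) in each coordinate with $\tau_j>0$ gives

$$|\mathbb P\{X_S\le y\}-\mathbb E\psi(X_S)|=O(w/\sqrt\Lambda).$$

By (8), $X_S$ is distributed as $Y(H)+\sum B_mV_m+\tau\circ(\sum R_m-\sum B_mR_m)$. We modify this vector three times.

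1. Delete $\sum B_mR_m$. Its coordinates have mean zero and variance $O(\eta\Lambda)$, so $\mathbb E\psi$ changes by $O(\sqrt{\eta\Lambda})$. The remaining three summands are independent.
2. Replace $\sum B_mV_m$ by a vector with law $\Pi(\nu_S)$. Coupling each $B_m$ with a Poisson variable of the same mean, as in Le Cam (1960), bounds the change by $\sum p_m^2=O(\eta\Lambda)$.
3. Replace the $R_m$, one at a time, by centered Gaussian vectors with the same covariances. By Taylor's formula, the change is $O(w^{-3}\sum\operatorname{tr}\operatorname{Cov}R_m)=O(\Lambda/w^3)$. Here we use that the $R_m$ are bounded.

Do the same for $S'$. The two resulting vectors share the term $Y(H)$. Their compound Poisson parts are $O(\kappa)$-close by Step 3. Their Gaussian parts have covariance entries within $4\kappa$ of each other, which changes $\mathbb E\psi$ by $O(\kappa/w^2)$, by Gaussian interpolation. Altogether,

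$$|\mathbb P\{X_S\le y\}-\mathbb P\{X_{S'}\le y\}|=O\big(\Lambda^{-1/8}+\kappa+\sqrt{\eta\Lambda}\big).$$

Choose $\Lambda$ large and then $\kappa$ small, which fixes $K$. Finally choose $\eta$ small, with $2\eta\le\kappa/(2K+2D)$. This proves (ii). □

**LEMMA 4.** *(Computing a Law) For fixed $D$ and any given $S$ with $H\subseteq S\subseteq H\cup L$, one can compute in polynomial time a finitely supported random vector that is $\delta$-close to $X_S$.*

*Proof.* Add the vectors $Y_m$, $m\in S$, one at a time. After each addition, round every coordinate up to a grid of $O(DM/\delta)$ of its own quantiles. Choose this grid to include the maximum and to have gaps of mass at most $\delta/(DM)$.

Each rounding changes the law by at most $\delta/M$ in $\|\cdot\|_{\rm K}$, and later convolutions do not increase the error. The supports have polynomial size. Coordinates remain sums of input numbers, and probabilities have denominators dividing the product of the input denominators. Finally, subtract $c(S\cap L)$. □

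## 5. Formulation and Approximation Scheme

### 5.1. Mixed-Integer Linear Formulation

The next theorem needs no sign assumptions. It covers random right-hand sides, through an item with $\mathcal X_m=\{-1\}$. Any objective and any deterministic constraints can be added to the formulation.

**THEOREM 2.** *(Polynomial-Size Formulation) Fix $T$ and $\delta$, and let the sets $\mathcal X_m$ be explicit and finite. One can compute in polynomial time a mixed-integer linear system whose projection $\mathcal Z\subseteq\prod_m\mathcal X_m$ onto the decisions satisfies*

$$\{x:f(x)\le\epsilon\}\subseteq\mathcal Z\subseteq\{x:f(x)\le\epsilon+\delta\}.$$

*Its only integer variables are the indicators of the events $x_m=v$, for $v\in\mathcal X_m$.*

*Proof.* Pass to the binary form. Apply Theorem 1, Proposition 1 and Lemma 4 with accuracy $\delta'=\delta/5$. Fix a surrogate and one of its cells.

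Discard the cell if the polytope $\{z\in[0,1]^L:\|\sum_La_mz_m-\bar a\|_\infty\le\kappa\}$ is empty. Otherwise, a vertex of this polytope has at most $K$ fractional entries. Rounding them down and adding $H$ gives a set $S^\circ$ near the cell. Let $X$ be the vector that Lemma 4 computes for $S^\circ$, and define

$$\Phi(c)=\alpha+\frac1I\sum_{i=1}^I\mathbb P\{c\not\le y^i-X\},\qquad c\in(\mathbb R\cup\{\infty\})^D .$$

This function is nondecreasing. For every $S$ near the cell,

$$|F(S)-\Phi(c(S\cap L))|\le2\delta'. \tag{10}$$

Let $\mathcal V_j$ consist of $\infty$ and all possible values of $y^i_j-X_j$, over all $i$. Rounding each $c_j$ up to $\mathcal V_j$ leaves $\Phi(c)$ unchanged. For every $\bar c\in\prod_j\mathcal V_j$ with $\Phi(\bar c)\le\epsilon+3\delta'$, record the polytope

$$P=\Big\{z\in[0,1]^M:\ z=1\text{ on }H,\ \ z=0\text{ off }H\cup L,\ \ \Big\|\sum_La_mz_m-\bar a\Big\|_\infty\le\kappa,\ \ \sum_Lc_mz_m\le\bar c\Big\}. \tag{11}$$

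Polynomially many polytopes are recorded. They have two properties.

(a) If $f(S)\le\epsilon$, the indicator vector of $S$ lies in a recorded polytope. Indeed, some surrogate has $F(S)\le\epsilon+\delta'$, the set $S$ is in one of its cells, and (10) applies.

(b) If $S$ is near the cell of a recorded polytope and $c(S\cap L)\le\bar c$, then $f(S)\le F(S)\le\Phi(\bar c)+2\delta'\le\epsilon+\delta$.

Now require $z$ to be binary and to lie in the convex hull of the union of these polytopes. The hull has a linear extended formulation of polynomial size (Balas 1998). A binary point is a vertex of the cube, so it lies in the hull only if it lies in one of the polytopes. Finally, add the equations that select one copy of each item and recover $x$ from $z$. □

### 5.2. Approximation Scheme for the Knapsack Problem

Each polytope (11) has only constantly many inequalities besides the bounds on $z$. We can therefore combine enumeration with linear programming, following Frieze and Clarke (1984).

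**THEOREM 3.** *(Approximation Scheme) Fix $T$ and $\delta$. Under the assumptions of Section 1.1, a deterministic polynomial-time algorithm finds, for every instance of* **DRMKP***, a decision $x\in\prod_m\mathcal X_m$ with*

$$f(x)\le\epsilon+\delta,\qquad g^\top x\ge(1-\delta)\,\mathrm{OPT}.$$

*The capacities $b$ and the radius $\theta$ are not modified.*

*Proof.* Let $\zeta=\delta/3$. The weights are nonnegative, so $f$ is nondecreasing in $x$.

**Step 1. Discretization.** Since $b>0$ and $\Omega$ is bounded, we can compute $\sigma\in(0,1]$ with the following property. The decision equal to $\sigma U_m$ on the continuous items and to zero elsewhere is safe on all of $\Omega$. Its value is then at most $\mathrm{OPT}$.

For an integer item, keep the levels $\lceil(1+\zeta)^j\rceil\le U_m$, $j\ge0$. For a continuous item, keep the levels $U_m(1+\zeta)^{-j}$, $j\ge0$, that are at least $\zeta\sigma U_m/(1+\zeta)$. Rounding a feasible decision down to these levels, or to zero, preserves feasibility and loses at most $2\zeta\,\mathrm{OPT}$.

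In binary form, there is thus a set $S^*$ with at most one copy of each item, $f(S^*)\le\epsilon$, and value at least $(1-2\zeta)\mathrm{OPT}$.

**Step 2. Enumeration.** Let $k=\lceil2(K+D)/\zeta\rceil$. Enumerate the polytopes (11) and the sets $E$ of at most $k$ copies. Fix $z=1$ on $E$. If $|E|<k$, fix all other variables to zero. If $|E|=k$, fix to zero those outside $E$ whose profit exceeds the least profit in $E$. Add the constraints that allow at most one copy of each item. If the resulting linear program is feasible, compute a vertex maximizing the profit and round it down.

**Step 3. Analysis.** Suppose that the vertex has $n$ fractional entries. They are determined by $n$ independent tight constraints. At most $K+D$ of these come from (11). Each of the others is a constraint on the copies of one item, and involves at least two fractional entries. Hence $n\le K+D+n/2$, that is, $n\le2(K+D)$.

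Rounding down thus changes the feature sum by at most $\kappa$, and the rounded set is near the cell. The centers are nonnegative by Theorem 1, so the inequality $c(S\cap L)\le\bar c$ is preserved. By property (b), every rounded set has $f\le\epsilon+\delta$.

By property (a), $S^*$ is feasible in one of the linear programs, with $E$ its $k$ most profitable copies, or $E=S^*$ if it has fewer. Rounding then loses at most the fraction $2(K+D)/k\le\zeta$ of the value of $S^*$. We return the best rounded set. □

## 6. Meeting the Risk Level Exactly

We now ask what remains of Theorem 3 when the risk level cannot be exceeded. In this section the decisions are binary, $\epsilon\in(0,1)$ is a fixed rational number, and $b_{\min}=\min_tb_t$.

### 6.1. Small Radii

**THEOREM 4.** *(Exact Feasibility) Fix $T$, $\epsilon$ and $\delta$, and let $k=2\lceil(T+1)/\delta\rceil+1$. For binary* **DRMKP** *with $\theta\le\epsilon\,b_{\min}/(4k)$, one can find in polynomial time a set $S$ with $f(S)\le\epsilon$ and*

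$$g(S)\ge\max\Big\{\big(\tfrac12-\delta\big)\mathrm{OPT},\ \ (1-\delta)\mathrm{OPT}-T\max_mg_m\Big\}.$$

*Proof.* Let $S^*$ be optimal and $\zeta=\delta/(T+1)$. Start from the singletons of $S^*$, and merge two groups whenever their union has profit at most $\zeta\,\mathrm{OPT}$. At most $k$ groups remain. Add empty groups to obtain $S_1,\dots,S_k$.

We claim that deleting at most $T$ groups leaves a set $S'$ with $f(S')\le\epsilon-\gamma_0$, for a constant $\gamma_0>0$. Let $\sigma=\epsilon/(4kT)$ and $p=\mathbb P_0\{\xi(S^*)\not\le b\}$.

(i) Suppose that $p\ge\sigma^k$. If $\theta>0$, let $\lambda$ attain (3) for $S^*$, and put $\psi_S=(1-\lambda d_S)^+$. Here $\lambda>0$, because $f(S^*)<1$. If $\theta=0$, let $\psi_S$ be the indicator of overflow.

In both cases, $\psi_S\in[0,1]$ is nondecreasing in $S$ and depends only on the items in $S$. Also, $\psi_{S^*}$ has mean at most $\epsilon$ and equals 1 with probability at least $p$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) gives

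$$\sigma^k(1-\epsilon)^2\le\operatorname{Var}\psi_{S^*}\le\sum_{j=1}^k\mathbb E(\psi_{S^*}-\psi_{S^*\setminus S_j})^2\le\sum_{j=1}^k\mathbb E(\psi_{S^*}-\psi_{S^*\setminus S_j}).$$

Deleting a suitable group therefore lowers $f$ by at least $\sigma^k(1-\epsilon)^2/k$.

(ii) Suppose that $p<\sigma^k$. Let $u_{jt}$ be the smallest number that the load of $S_j$ in row $t$ exceeds with probability at most $\sigma$. This load is at least $u_{jt}$ with probability at least $\sigma$. Independence then forces $\sum_ju_{jt}\le b_t$ for every $t$.

For each row, delete a group with the largest $u_{jt}$. With probability at least $1-kT\sigma=1-\epsilon/4$, the remaining load is at most $(1-1/k)b$, and then $d_{S'}\ge b_{\min}/k$. Taking $\lambda=k/b_{\min}$ in (3) gives $f(S')\le\epsilon/2$. This bound also holds for $\theta=0$.

The claim follows with $\gamma_0=\sigma^k(1-\epsilon)^2/k$, which is below $\epsilon/2$.

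Let $R$ be the union of the deleted groups that are singletons. Then $|R|\le T$, the set $R$ is feasible, and $g(S')\ge(1-T\zeta)\mathrm{OPT}-g(R)$. Run Theorem 3 at risk level $\epsilon-\gamma_0$ with accuracy $\min\{\gamma_0,\zeta\}$. It returns a feasible set of value at least $(1-\delta)\mathrm{OPT}-g(R)$.

We also enumerate all sets of at most $T$ items. For these, $f$ can be computed exactly. There are polynomially many relevant atoms, each distance is found by enumeration and linear programming, and Lemma 1 applies. The best feasible set among them has value at least $g(R)$. The better of the two solutions satisfies both bounds. □

### 6.2. Lower Bounds

We use the following theorem of Dinur et al. (2005). For all $k\ge3$ and $\zeta>0$, consider $k$-uniform hypergraphs with total vertex weight 1. It is NP-hard to distinguish those with an independent set of weight at least $1-1/(k-1)-\zeta$ from those whose independent sets all have weight at most $\zeta$.

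**THEOREM 5.** *(Hardness under Uncertain Probabilities) Fix $\epsilon$. Consider binary* **DRMKP** *with $T=1$, uncertain probabilities, and marginals given by $N$ equally weighted samples. Unless* P = NP*, no polynomial-time algorithm that always returns a feasible set achieves:*

*(i) a positive constant fraction of* OPT*; or*

*(ii) the fraction $1/2+\delta$, for any $\delta>0$, even on instances with $\theta\le\theta_0b$ for any fixed $\theta_0>0$.*

*Both statements hold on instances in which taking all items is feasible at radius zero.*

*Proof.* Number the hyperedges $e=1,\dots,n$, and number the positions within each hyperedge $l=0,\dots,k-1$. With $Q=kn+1$, define

$$w(e,l)=Q^{2k}+Q^{k+l}+e\,Q^l+(n-e)\,Q^{(l+1)\bmod k},\qquad B=kQ^{2k}+\sum_{l=0}^{k-1}\big(Q^{k+l}+nQ^l\big).$$

The $k$ numbers of one hyperedge sum to $B$. No other collection does. Indeed, more than $k$ numbers have a sum above $B$, and a sum of at most $k$ numbers has no carries in base $Q$. The upper digits then force one number for each position, and the lower digits force a common $e$.

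Create one item for each vertex, with the vertex weight as its profit. It has one sample $w(e,l)$ for each position $(e,l)$ that the vertex occupies, and all its other samples are zero. Set

$$N=\Big\lceil\frac{kn(2B+2)}{\epsilon(1-\epsilon)}\Big\rceil,\qquad b=B-1,\qquad\theta=\epsilon\big(B+\tfrac12\big).$$

These numbers are polynomially bounded for fixed $k$. The atom $\xi=0$ has probability at least $1-kn/N$, which exceeds $\epsilon$. Since $kn/N\le\epsilon$, taking all items is feasible at radius zero.

If $S$ contains a hyperedge, then $d_S(0)=B$, and $f(S)\ge\min\{1-kn/N,\ \theta/B\}>\epsilon$. Otherwise $d_S(0)\ge B+1$, and (3) with $\lambda=1/(B+1)$ gives

$$f(S)\le\epsilon-\frac{\epsilon}{2B+2}+\frac{kn}N\le\epsilon .$$

The feasible sets are therefore exactly the independent sets. This proves (i).

For (ii), add an item with profit 1 whose samples all equal an integer $W\ge\max\{nB,\theta/\theta_0\}$. Increase the capacity by $W$. Sets without the new item have value at most 1. Sets containing it are feasible exactly when their other items are independent. It is thus NP-hard to distinguish $\mathrm{OPT}\ge2-1/(k-1)-\zeta$ from $\mathrm{OPT}\le1+\zeta$. Take $k$ large and $\zeta$ small. □

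**REMARK 1.** Unless P = NP, Theorem 3 fails for a joint empirical center, even with $T=1$ and $\theta=0$. Take a cubic graph on $M$ vertices, with unit profits and $b=1$. Put mass $\epsilon$ on the weight vector $(2,\dots,2)$, and spread the remaining mass uniformly over the incidence vectors of the edges. Independent sets are feasible, and the largest has at least $M/4$ vertices. A set with risk at most $\epsilon+\delta$ spans $O(\delta M)$ edges, and deleting one endpoint of each makes it independent. A scheme would therefore contradict the APX-hardness of independent set in cubic graphs (Alimonti and Kann 2000).

## 7. Conclusion

With a product reference distribution, item-wise supports and a fixed number of inequalities, the Wasserstein adversary can be replaced by polynomially many ambiguity-free models of constant dimension, at any fixed additive accuracy in the risk. One construction handles uncertain probabilities and a continuum of realizations. It gives a polynomial-size formulation for finitely valued decisions, and an approximation scheme for the knapsack problem that also allows continuous decisions. Under uncertain probabilities, the additive error in the risk cannot be removed unless P = NP. For binary decisions, a fixed risk level and small radii, removing it costs a factor of two, up to an arbitrarily small loss.

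Two questions remain open. Our lower bounds use finite supports, and we do not determine the best exactly feasible ratio for polytopes. We also do not know how far the degree of the running time can be reduced.
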